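# Exponential Complexity of Reconfiguration for Coloring and Binary Constraint Satisfaction over Large Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

In constraint satisfaction reconfiguration, we ask whether one solution can be turned into another by changing one variable at a time while every constraint stays satisfied. With $n$ variables and $k$ values, exhaustive search may visit $k^n$ assignments. We show that, for binary constraints and large fixed $k$, the problem is governed by the base $k/e$, and that graph recoloring already attains this base. The following hold for every $\varepsilon>0$, every sufficiently large fixed $k$, and large $n$, without any unproved hypothesis.

- The largest distance between two reconfigurable solutions lies between $((1-\varepsilon)k/e)^n$ and $((1+\varepsilon)k/e)^n$. A transformation can be found deterministically within the latter bound.
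- A randomized algorithm decides the problem with $(\log_2(k/e)+\varepsilon)n$ bits of memory, fewer than it takes to write down an assignment. Every deterministic algorithm needs $(\log_2(k/e)-\varepsilon)n$ bits on infinitely many instances.
- For fixed $\delta>0$, every instance with at most $n^{2-\delta}$ constraints reduces to recoloring a graph with at most $n$ vertices and $\lceil(1+\varepsilon)k\rceil$ colors.

These results follow from reductions in both directions between the problem and generic reachability among bit strings. Each loses at most $\varepsilon$ bits per variable, the reverse one for inputs of subquadratic length.

## 1 Introduction

A *reconfiguration* problem [10] asks whether two feasible solutions of a search problem are joined by a sequence of small changes that never leaves the feasible set. Such questions have been posed for many search problems. (See the survey [17].)

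A basic example is *coloring reconfiguration*. We are given two proper $k$-colorings of a graph, and may recolor one vertex at a time as long as the coloring stays proper. For $k\ge4$ the problem is PSPACE-complete, and superpolynomially many steps may be needed [4].

Hatanaka, Ito and Zhou [8] studied this problem together with its generalizations to lists, homomorphisms and arbitrary constraints. One of their aims was to locate the boundary of its time complexity. They observed that exhaustive search takes time $k^{O(n)}$ for $n$ variables and $k$ values, and proved a lower bound for binary constraints under the exponential time hypothesis (ETH). This leaves the base of the exponential undetermined, and gives no bound for coloring itself. Moreover, refutations of ETH were announced in October 2026 [2, 18].

In this paper, we determine how much information a reconfiguration problem with binary constraints can hold. As $k$ grows, the answer is $\log_2k-\log_2e+o(1)$ bits per variable, both for coloring and for arbitrary binary constraints. We first compress every instance to this many bits. We next show that colorings can store and process this many bits. We finally derive bounds on the length of transformations, on time and on space (summarized in Table 1).

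## 2 Problem definition and results

### 2.1 Our problem

Let $G=(V,E)$ be a graph with $n$ vertices, and let $D$ be a *domain* of $k$ values. Each edge $uv$ has a *constraint*, which is the set of pairs of values allowed on $u$ and $v$. A *solution* is a mapping $f\colon V\to D$ that satisfies all constraints. A *reconfiguration sequence* is a sequence of solutions in which consecutive ones differ on one vertex. Two solutions are *reconfigurable* if such a sequence joins them, and their *distance* is the least number of steps needed.

The problem **2-CSR** asks whether two given solutions $f_s$ and $f_t$ are reconfigurable. Instances are written as lists of vertices and edges. Coloring reconfiguration (**CR**) is the case in which every constraint says that the two values differ. The list coloring and (list) homomorphism problems of [8] lie between CR and 2-CSR, so our bounds apply to them as well.

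We compare these problems with a generic one. Let $R(w,z)$ be a predicate on two bit strings, computable in logarithmic space. An instance of **$R$-reconfiguration** consists of a string $w$ and two strings $z_s,z_t\in\{0,1\}^N$ satisfying $R(w,\cdot)$. It asks whether single-bit flips lead from $z_s$ to $z_t$ through strings satisfying $R(w,\cdot)$. We call $N$ the *dimension*.

Logarithms have base two, and we put
$$\lambda_k=\log(k/e).$$
The domain size $k$ is always fixed. The notations $O^*$ and $\tilde O$ hide polynomial and polylogarithmic factors, respectively. We measure space in bits. A machine has a read-only input, a binary *main tape* and an auxiliary tape of logarithmic size, and we count the cells it uses on the main tape.

### 2.2 Known and related results

CR is in P for $k\le3$ [5]. For $k\ge4$, Bonsma and Cereceda [4] proved PSPACE-completeness and constructed colorings at distance $2^{\Omega(\sqrt n)}$. Wrochna [21] simulated space-bounded machines on graphs of bounded bandwidth. Hatanaka et al. [8] gave algorithms with running time $O^*(k^{O(p)})$ for several parameters $p\le n$, and excluded time $O^*((k+n)^{o(k+n)})$ for 2-CSR under ETH. See [15] for the present status of that hypothesis. Nothing below depends on it.

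For Boolean constraints, Gopalan et al. [7] constructed 3-CNF formulas whose solution graphs have exponential diameter. Makino, Tamaki and Yamamoto [14] decided connectivity of the solution graph of an $r$-CNF formula in time $O((2-\varepsilon_r)^n)$ and exponential space. Horiyama et al. [9] gave exact algorithms for Horn formulas. Lampis [12] obtained a fine-grained conditional lower bound for reconfiguration of independent sets.

For the search problems, a coloring can be found in time $O^*(2^n)$ for every $k$ [3]. Feder and Motwani [6] extended the random-order technique of Paturi, Pudlák and Zane [19] to binary constraints, and found one solution in randomized time $O^*((k!)^{n/k})$; see also [20]. Note that $(k!)^{1/k}\sim k/e$.

To our knowledge, the asymptotic base was not previously known for the distances in CR or 2-CSR, or for the time needed to find a reconfiguration sequence.

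### 2.3 Our contribution

**Two reductions.** For every $\varepsilon>0$ and large $k$, we reduce 2-CSR to a generic instance of dimension at most $(\lambda_k+\varepsilon)n$ (Theorem 2). Conversely, we reduce every generic instance to CR with at most $N/(\lambda_k-\varepsilon)+\tilde O(\sqrt{|w|+N})$ vertices (Theorem 8).

**Boundary of complexity.** Table 1 lists the consequences. In its last row, $\sigma\in[0,1]$ is the optimal time exponent of generic reconfiguration, defined in Section 5. It does not depend on $k$.

| | Upper bound for 2-CSR | Lower bound for CR |
|---|---|---|
| Largest distance [Thm. 11] | $((1+\varepsilon)k/e)^n$ | $((1-\varepsilon)k/e)^n$ |
| Time to output a sequence [Thm. 11] | $((1+\varepsilon)k/e)^n$ | $((1-\varepsilon)k/e)^n$ |
| Space to decide [Thm. 12] | $(\lambda_k+\varepsilon)n$, randomized | $(\lambda_k-\varepsilon)n$, deterministic |
| Time exponent to decide, at most $n^{2-\delta}$ edges [Thm. 13] | $\sigma(\lambda_k+\varepsilon)$ | $\sigma(\lambda_k-\varepsilon)$ |

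*Table 1. Unconditional bounds for fixed $k\ge k_0(\varepsilon)$ and large $n$. The space lower bound holds on infinitely many instances.*

Composing the reductions shows that, on graphs with at most $n^{2-\delta}$ edges, arbitrary binary constraints can be replaced by coloring constraints with no more vertices and only $\lceil\varepsilon k\rceil$ more values (Corollary 14). Our bounds are asymptotic in $k$, and we do not determine $\sigma$.

**Techniques.** The constant $e$ comes from the random-order encoding of [6, 19], which shortens solutions that admit few changes. A reconfiguration sequence also passes through flexible solutions, and these cannot all be shortened. Our main task is to reroute the sequence through solutions with short codes, and to pass from one code to the next without ever writing a solution out. Lemma 3 is a fingerprint argument in the style of Kleitman and Winston [11], and the induction in Lemma 5 resembles Newman's lemma [16].

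For the converse, we store permutations in cliques and read each clique through only $O(\log k)$ further vertices. We use the list gadgets of [4], and the undirected view of deterministic computation from [13].

Proofs of the statements marked with (\*) are given in the appendices.

### 2.4 Preliminary

A *label* is a pair $(v,c)\in V\times D$. Two labels *conflict* if their vertices are adjacent and their values violate the constraint of that edge. In particular, labels on the same vertex never conflict. A set of labels is *consistent* if no two of its members conflict.

We identify a solution with its set of $n$ labels. If $f$ and $g$ are solutions and $f\cup g$ is consistent, then their distance is at most $n$, because the differing vertices can be changed in any order. If $O$ has at most one label on each vertex, then $f\triangleleft O$ denotes $f$ overwritten by $O$.

We repeatedly use the following fact. Suppose that each vertex of a digraph has at most one successor, and that $x$ has none. Then a vertex is connected to $x$ in the underlying undirected graph if and only if following successors from it leads to $x$.

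A *slotted graph* is a family of undirected graphs $\Gamma_w$ with the following properties.

- Its vertices are bit strings of a common length $N'$, polynomial in $|w|$.
- Each string is divided in the same way into *fields*, namely one *header* and $L$ *slots*.
- Adjacent vertices differ only in the header and at most two slots.
- The format, the vertex set and the adjacency relation are computable in logarithmic space.

**Lemma 1 (\*).** *Suppose that every field of a slotted graph has at most $\ell$ bits. Then reachability in $\Gamma_w$ reduces in logarithmic space to $R$-reconfiguration, for some $R$, with the same $w$ and with $N'\le N\le N'+6\ell+O(L)$. Every sequence of flips projects efficiently to a walk in $\Gamma_w$ that is no longer.*

## 3 Compression of 2-CSR

In this section, we prove the following theorem.

**Theorem 2.** *For every $\varepsilon>0$ and every sufficiently large fixed $k$, there is a logarithmic-space predicate $R$ with the following property. Every instance of 2-CSR with domain size $k$ and sufficiently large $n$ can be transformed in logarithmic space into an equivalent instance of $R$-reconfiguration, in which $w$ is the given instance and*
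$$n\le N\le(\lambda_k+\varepsilon)n .$$
*A sequence of $\ell$ flips from $z_s$ to $z_t$ yields, in time $\ell\cdot n^{O(1)}$, a reconfiguration sequence of length at most $n\ell$.*

We choose $\gamma\in(0,1/4)$ small in terms of $\varepsilon$, then $k$ large in terms of $\gamma$, and then $n$ large in terms of $k$. Put
$$b=\lceil\log^2k\rceil,\qquad q=\lceil\log^{3/2}k\rceil .$$
For large $k$ we have
$$q\le\gamma b,\qquad (b+1)^qe^{-\gamma b}\le\tfrac12,\qquad \frac{\gamma q}{b}\log k\ge\log\frac1\gamma. \tag{1}$$
After adding fewer than $b$ isolated vertices, we divide $V$ into *blocks* of $b$ consecutive vertices. We identify each block with $\{1,\dots,b\}$.

### 3.1 Patches

Let $\mathcal F$ be a family of mappings from $\{1,\dots,b\}$ to $D$. A *patch* in a block $B$ is a set $\{(v,h(v)):v\in Y\}$, where $h\in\mathcal F$, $Y\subseteq B$ and $|Y|\le q$. It is *full* if $|Y|=q$.

**Lemma 3.** *There is a family $\mathcal F$ of at most $(kb)^2+1$ mappings, independent of the instance, such that every set $A$ of labels on a block satisfies one of the following:*

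1. *$A$ contains a consistent full patch; or*
2. *$A$ contains a patch $P$ such that all but at most $2\gamma kb$ labels of $A$ conflict with a label of $P$.*

*Proof.* Fix $A$ and the conflicts within it, and choose a mapping $h$ uniformly at random. For $Y\subseteq B$, let $A_Y$ consist of the labels of $A$ on vertices outside $Y$ that conflict with no label of $h|_Y$.

The set $A_Y$ depends only on $h|_Y$. If $|A_Y|\ge\gamma kb$, then the conditional probability that $h$ contains no label of $A_Y$ is at most $e^{-|A_Y|/k}\le e^{-\gamma b}$. By (1), with probability at least $1/2$, this happens for no $Y$ with $|Y|<q$.

For such an $h$, let $P$ be a maximal consistent subset of $A\cap h$, and let $Y$ be its vertex set. If $|Y|\ge q$, the first alternative holds. Otherwise, maximality gives $h\cap A_Y=\emptyset$, and hence $|A_Y|<\gamma kb$. At most $|A_Y|+kq\le2\gamma kb$ labels of $A$ then have no conflict with $P$.

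There are at most $2^{(kb)^2}$ choices of $A$ together with its conflicts. Thus, with positive probability, $(kb)^2+1$ independent mappings include a suitable one for every choice. ∎

We fix this family, which is a table of constant size. A set of labels is *short* if it is $f_s$, or $f_t$, or the union of at most one patch per block and at most $2n/k$ further labels.

A patch takes $O(\log k+q\log b)=o(b)$ bits as $k\to\infty$. The further labels take $O(n\log k/k)$ bits, if we list the gaps between them in the ordered set $V\times D$. Hence, for large $k$, **every short set has a description of at most $\gamma n$ bits**, which can be read in logarithmic space.

### 3.2 Rerouting through certified solutions

A *certificate* of a solution $f$ is a set of one of the following two types.

- **Type A.** A short set $K\subseteq f$ with $|K|\ge\gamma qn/b$.
- **Type B.** A short set $H$ having no conflict with $f$, such that the labels having no conflict with $H$ can be accounted for as follows. At most $4\gamma kn$ of them are *exempt*. Each of the others is *charged* to a label of $f$ with which it conflicts, and no label of $f$ receives more than $k^2$ charges.

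Intuitively, a certificate of type A gives many values cheaply, and one of type B witnesses that most alternative values are excluded. A solution is *certified* if it has a certificate. Note that $f_s$ and $f_t$ are their own certificates of type A.

We say that $f$ *hops* to $g$ if there are solutions $f=g_0,g_1,\dots,g_r=g$ such that every $g_{i-1}\cup g_i$ is consistent and every $g_i\setminus f$ is short. Let $\mathcal H$ be the undirected graph on the certified solutions in which two are adjacent if one hops to the other. Our goal is to show that $\mathcal H$ preserves reconfigurability.

A *block move* joins two solutions, possibly equal, that agree outside one block and whose union is consistent. Every step of a reconfiguration sequence is a block move.

A block is *parked* in $f$ if $f$ contains a full patch in it. The *level* of $f$ is the number of its parked blocks. We call $f$ *high* if its level is at least $\gamma n/b$, and *low* otherwise. A high solution has a certificate of type A.

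A *parking move* replaces $f$ by $f\triangleleft P$, where $P$ is a full patch in an unparked block and $f\cup P$ is consistent. It is a block move, and it raises the level by one. Starting from $f$, apply parking moves by a fixed rule until the solution is high or no parking move exists. We denote the result by $\mathsf{top}(f)$.

Suppose that $f$ is joined to both $g$ and $g'$ by block moves. A *lift* of $(f,g,g')$ is a full patch $P$ such that

- its block is unparked in $f$, and $f,g,g'$ agree on that block; and
- both $f\cup g\cup P$ and $f\cup g'\cup P$ are consistent.

**Lemma 4.** *If $f$ is low and $(f,g,g')$ has no lift, then $f$ is certified, and it hops to each of $\mathsf{top}(f)$, $\mathsf{top}(g)$ and $\mathsf{top}(g')$.*

*Proof.* Let $B$ be an unparked block of $f$ on which the three solutions agree. Let $A_B$ be the set of labels on $B$ that have no conflict with $f\cup g\cup g'$. A consistent full patch in $A_B$ would be a lift. Hence Lemma 3 gives a patch $P_B\subseteq A_B$ that conflicts with all but $2\gamma kb$ labels of $A_B$.

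Let $H$ be the union of $(g\cup g')\setminus f$ and all these patches. It has no conflict with $f$. Declare exempt the labels that conflict with neither $H$ nor $f$. Fewer than $\gamma n/b$ blocks are parked, and the three solutions disagree on at most two blocks. The number of exempt labels is therefore at most
$$\gamma kn+2kb+2\gamma kn\le4\gamma kn .$$

Charge every other label having no conflict with $H$ to a conflicting label of $f$. At most $n/k$ labels of $f$ receive more than $k^2$ charges. Add these labels to $H$ and cancel their charges. The resulting set consists of at most one patch per block and at most $2b+n/k\le2n/k$ further labels, so it is a certificate of type B.

Finally, a sequence of parking moves changes each block at most once. Thus every solution on the way from $f$ through $g$ to $\mathsf{top}(g)$ differs from $f$ by at most $b$ labels and at most one patch per block. This gives a hop, and the other two cases are the same. ∎

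In particular, $\mathsf{top}(f)$ is always certified. Either it is high, or Lemma 4 applies to three copies of it.

**Lemma 5.** *If $f_s$ and $f_t$ are reconfigurable, then they are connected in $\mathcal H$.*

*Proof.* Write $f\approx g$ if $\mathsf{top}(f)$ and $\mathsf{top}(g)$ are connected in $\mathcal H$. Since $f_s$ and $f_t$ are certified and hop to their tops, it suffices to prove $f\approx g$ for every block move.

We use downward induction on the smaller level $j$ of the two solutions. If both are high, they are their own tops, and the block move is a hop. So suppose that $f$ is low and has level $j$. Then $g$ has level $j+1$ or $j$.

**Case 1: $g$ has level $j+1$.** If $f$ admits no parking move, then $(f,g,g)$ has no lift, and Lemma 4 gives $f\approx g$. Otherwise, let $g'$ be the result of the parking move chosen by the fixed rule, so that $f\approx g'$. If $(f,g,g')$ has no lift, Lemma 4 applies again. If it has a lift $P$, then
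$$g,\quad g\triangleleft P,\quad f\triangleleft P,\quad g'\triangleleft P,\quad g'$$
is a sequence of block moves among solutions of level greater than $j$. By induction, $g\approx g'\approx f$.

**Case 2: $g$ has level $j$.** By Lemma 4, we may assume that $(f,g,g)$ has a lift $P$. Case 1 gives $f\approx f\triangleleft P$ and $g\approx g\triangleleft P$. The induction hypothesis gives $f\triangleleft P\approx g\triangleleft P$. ∎

### 3.3 Encoding certified solutions

Fix a solution $f$ and a certificate of it. For $C\subseteq V$ and $v\notin C$, we define a set $\mathsf{Cand}(v,C)$ of candidate values.

- For type A, it is $\{f(v)\}$ if $K$ has a label on $v$, and $D$ otherwise.
- For type B, it consists of the values $c$ such that $(v,c)$ has no conflict with $H\cup f|_C$.

In both cases it contains $f(v)$, and it can be computed from the certificate and $f|_C$.

Let $L$ be the least power of two with $L\ge k$. We use the standard 4-wise independent family of hash functions $V\to\{0,\dots,L-1\}$ given by polynomials of degree at most three over a binary field. Each function has a description of $O(\log n)$ bits and can be evaluated in logarithmic space.

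A pair $(\pi,\pi')$ of hash functions divides $V$ into $L^2$ *cells*, according to the two hash values. An *arrangement* distributes the cells into groups $U_0,\dots,U_{L-1}$ of $L$ cells each. Put
$$C_i=U_0\cup\dots\cup U_{i-1},\qquad \beta_i=\log\bigl(k(1-i/L+4\gamma)\bigr).$$
The pair $(\pi,\pi')$ is *good* for $f$ and its certificate if, for every arrangement and every $i$,
$$|U_i|\le\frac{2n}{L}\qquad\text{and}\qquad\sum_{v\in U_i}\log|\mathsf{Cand}(v,C_i)|\le\frac nL(\beta_i+\gamma). \tag{2}$$

**Lemma 6 (\*).** *For every solution with a fixed certificate, more than half of all pairs $(\pi,\pi')$ are good.*

We call $\pi$ *typical* if $(\pi,\pi')$ is good for more than half of all $\pi'$. By Lemma 6, a typical function exists.

To encode $f$ on $U_i$, split the vertices of $U_i$, in increasing order, into segments of length $\lceil2/\gamma\rceil$. For each segment, write the index of its values in the product of its candidate sets. Rounding costs at most one bit per segment. Under (2), the code thus has at most $(n/L)(\beta_i+2\gamma)+1$ bits.

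We reserve for this code a slot of $\lfloor r_in\rfloor$ bits, where $r_i$ is a fixed rational number between $(\beta_i+3\gamma)/L$ and $(\beta_i+4\gamma)/L$. Unused bits are zero.

A *name* consists of these $L$ slots and a header of at most $4\gamma n$ bits. The header specifies

- two hash functions and an arrangement;
- a *first* and a *second* certificate, each given as a type and a short set;
- a short set $O$, called the *overlay*; and
- a *cut* $j\in\{0,\dots,L\}$.

A name is decoded from left to right. The slots before $j$ are decoded with the first certificate and give a mapping $f$ on $C_j$. On $C_j$ we set $g=f\triangleleft O$. The remaining slots extend $g$, using the second certificate and the values of $g$ already found. The name is *valid* if this procedure succeeds and $g$ is a solution, and it then *represents* $g$. Decoding is a composition of a constant number of logarithmic-space computations, so it needs only logarithmic space.

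We define a slotted graph $\Gamma$ on the valid names. Two names are adjacent if they differ only in the header and at most two slots, and the solutions they represent have a consistent union. Hence connected names represent reconfigurable solutions.

A *standard name* of a certified solution $f$ has cut $L$ and an empty overlay. It encodes $f$ with one of its certificates and the groups $U_i=\pi^{-1}(i)$, where $\pi$ is typical for that certificate.

**Lemma 7.** *If $f$ and $g$ are certified and $f$ hops to $g$, then every standard name of $f$ is connected in $\Gamma$ to every standard name of $g$.*

*Proof.* Let $\pi_f$ and $\pi_g$ be the typical functions of the two names. There is a function $\pi$ such that $(\pi_f,\pi)$ is good for $f$ and $(\pi_g,\pi)$ is good for $g$. We proceed in four phases.

1. Write $\pi$ in the header as the second hash function. Repeatedly exchange two cells of consecutive groups until $U_i=\pi^{-1}(i)$ for all $i$. An exchange between $U_i$ and $U_{i+1}$ changes only these two groups and $C_{i+1}$, so only two slots are rewritten.
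2. Let $g_0,\dots,g_r$ be the hop. Set the overlay to $g_1\setminus f,\dots,g_r\setminus f$ in turn. Only the header changes, and the names represent $g_1,\dots,g_r=g$.
3. Enter the certificate of $g$ as the second certificate. For $j=L-1,\dots,0$, move the cut to $j$ and replace slot $j$ by the code of $g$ on $U_j$. The earlier slots do not depend on slot $j$, and together with the overlay they determine $g$ on $C_j$. Each name therefore still represents $g$.
4. Now all slots encode $g$. Rewrite the header so that the cut is $L$, the overlay is empty, the first certificate is that of $g$, and $\pi_g$ replaces $\pi_f$. The groups stay the same. Then perform the first phase for $g$ in reverse.

By (2), every code written during these phases fits into its slot. ∎

*Proof of Theorem 2.* By Lemmas 5 and 7, standard names of $f_s$ and $f_t$ are connected in $\Gamma$ if and only if the instance is a yes-instance.

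These two names can be computed in logarithmic space. Indeed, with the certificates $K=f_s$ and $K=f_t$, all candidate sets are singletons. Condition (2) then concerns only the group sizes, and we find a typical function by enumeration.

Every field has at most $4\gamma n$ bits. Lemma 1 therefore gives dimension
$$N\le n\Bigl(\frac1L\sum_{i=0}^{L-1}\beta_i+O(\gamma)\Bigr),$$
where the hidden constant is absolute. As $k\to\infty$,
$$\frac1L\sum_{i=0}^{L-1}\beta_i-\log k\;\longrightarrow\;\int_0^1\log(x+4\gamma)\,dx,$$
and this integral tends to $-\log e$ as $\gamma\to0$. Thus $N\le(\lambda_k+\varepsilon)n$. Also $N\ge n$, because every $\beta_i\ge\log(4\gamma k)\ge2$. Finally, each edge of $\Gamma$ expands into at most $n$ reconfiguration steps. ∎

## 4 Simulation by colorings

In this section, we prove the converse. For $k\ge8$, put
$$m=k-5,\qquad h=\lceil\log m\rceil,\qquad \mu_k=\frac{\lfloor\log m!\rfloor}{m+4h}.$$
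Since $m!\ge(m/e)^m$, we have $\mu_k\ge\lambda_k-O(\log^2k/k)$.

**Theorem 8.** *Fix $k\ge8$ and a logarithmic-space predicate $R$. Every instance of $R$-reconfiguration can be transformed in logarithmic space into an equivalent instance of CR with $k$ colors,*
$$n=N/\mu_k+\tilde O\bigl(\sqrt{|w|+N}\bigr)$$
*vertices and $\tilde O(|w|+N)$ edges. The distance between the two colorings is at least the distance between $z_s$ and $z_t$.*

The colors are $1,\dots,m$ and five special colors $0,\rho,\rho',\alpha,\alpha'$. We give each vertex a list of permitted colors. As in [4], we enforce the lists by adding a $k$-clique, whose coloring can never change, and joining each vertex to the clique vertices whose colors are missing from its list.

### 4.1 Memory

Divide the $N$ bit positions into $O(\sqrt N)$ intervals of length at most $\lceil\sqrt N\rceil$. Each interval is stored in a *page*. A page has one $m$-clique for every $\lfloor\log m!\rfloor$ bits, rounded up, and these vertices have the list $\{0,1,\dots,m\}$. It also has a *lock* vertex with the list $\{0,\rho\}$, adjacent to all its clique vertices.

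The page is *locked* if its lock has color $0$. Each of its cliques is then colored by a permutation of $1,\dots,m$, and none of their vertices can change. We fix an injective encoding of bit strings by such permutations.

When the page is unlocked, each clique can move from any coloring to any other. To give a vertex its target color, first move the present holder of that color, if any, to the unused color.

Number the vertices of each clique from $0$ to $m-1$. For a clique $Q$ colored by a permutation, a color $c$ and $1\le j\le h$, the *memory bit* $(Q,c,j)$ is the $j$th binary digit of the number of the vertex colored $c$. These bits determine the permutation.

### 4.2 Controller

A *request* is a triple $J=(P,y,y')$, where $P$ is a page and $y,y'$ are possible contents of its interval. A deterministic *checker* reads $J$, $w$ and the memory bits. It accepts if

- the memory encodes a string $z$ whose part in $P$ is $y$;
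- $y$ and $y'$ differ in exactly one bit; and
- the string obtained from $z$ by replacing $y$ with $y'$ satisfies $R(w,\cdot)$.

The checker uses logarithmic space and reads one bit per step. We may assume that it has a unique accepting configuration, which has no successor.

The *controller* has three kinds of states: a state $\mathsf{home}$, a state $(J,x)$ for every request $J$ and checker configuration $x$, and an *open* state $(P,\{y,y'\})$ for every request. Its undirected *links* are as follows.

- The state $\mathsf{home}$ is linked to $(J,x)$ if $x$ is the initial configuration.
- The state $(J,x)$ is linked to $(J,x')$ if the checker can step from $x$ to $x'$. If this step reads a bit of $w$ or a memory bit, the link carries a *test* that this bit has the value used in the step.
- For $J=(P,y,y')$, the state $(J,x)$ is linked to $(P,\{y,y'\})$ if $x$ is accepting.

A *run* consists of two kinds of actions. We may follow a link if all cliques are colored by permutations and its test, if any, is true. In an open state for $P$, we may recolor the cliques of $P$ arbitrarily from their lists. A run is *successful* if it starts at $\mathsf{home}$ with the encoding of $z_s$ and ends at $\mathsf{home}$ with the encoding of $z_t$.

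**Lemma 9.** *A successful run exists if and only if $(w,z_s,z_t)$ is a yes-instance. The number of links it follows is at least the distance between $z_s$ and $z_t$.*

*Proof.* To perform a flip that changes the content of $P$ from $y$ to $y'$, follow the checker for $(P,y,y')$ to the open state and write $y'$. Then follow the accepting computation for $(P,y',y)$ backwards to $\mathsf{home}$.

Conversely, consider the part of a run between two consecutive visits to $\mathsf{home}$. Suppose that it starts with the encoding of a string $z$ satisfying $R(w,\cdot)$. If it meets no open state, the memory is unchanged. Otherwise it meets exactly one open state $(P,\{y,y'\})$, possibly several times, and only the page $P$ changes.

The memory is constant before the first visit to the open state, and also after the last one. In each of these two periods, the run connects the initial and the accepting configuration for one of the requests $(P,y,y')$ and $(P,y',y)$. Since the checker is deterministic, it accepts in both periods.

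The first acceptance shows that filling $P$ with $y$ and with $y'$ gives $z$ and a neighbor of $z$ that satisfies $R(w,\cdot)$. The second shows that the final memory encodes one of these two strings. The lemma follows by induction on the visits to $\mathsf{home}$. ∎

It remains to realize the controller in the graph. One additional vertex per memory vertex would already halve the number of bits per vertex, so each clique must be read through far fewer than $m$ vertices.

**Lemma 10 (\*).** *By adding $4h$ vertices per clique and $\tilde O(\sqrt{|w|+N})$ other vertices, we can construct in logarithmic space a graph with $\tilde O(|w|+N)$ edges and two list colorings that are reconfigurable if and only if a successful run exists. A reconfiguration sequence of length $\ell$ yields a successful run that follows at most $\ell$ links.*

There are $N/\lfloor\log m!\rfloor+O(\sqrt N)$ cliques, and each accounts for $m+4h$ vertices. Theorem 8 thus follows from Lemmas 9 and 10.

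## 5 Boundary of length, time and space

We first determine how long a shortest reconfiguration sequence can be.

**Theorem 11.** *For every $\varepsilon\in(0,1)$, every sufficiently large fixed $k$ and all sufficiently large $n$, the following hold.*

1. *2-CSR can be decided deterministically in time $O(((1+\varepsilon)k/e)^n)$. For a yes-instance, the algorithm outputs a reconfiguration sequence of length at most $((1+\varepsilon)k/e)^n$.*
2. *Some graph with $n$ vertices has two reconfigurable $k$-colorings at distance at least $((1-\varepsilon)k/e)^n$.*

*Proof.* Let $\eta>0$ be small in terms of $\varepsilon$. For the first statement, apply Theorem 2 with $\eta$ and run breadth-first search on the at most $2^N$ strings.

For the second, let $S=\lfloor(\lambda_k-\eta)n\rfloor$ and $w=1^S$. The reflected Gray code is a path through all strings of $S$ bits, and its successor rule is computable in logarithmic space. Cutting the strings into $O(\sqrt S)$ slots of $O(\sqrt S)$ bits makes this path a slotted graph.

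Lemma 1 and Theorem 8 give two reconfigurable colorings at distance at least $2^S-1$ on $(1+o(1))S/\mu_k$ vertices. Since $\mu_k>\lambda_k-\eta$ for large $k$, this number is at most $n$. We add isolated vertices as needed. ∎

We next consider space.

**Theorem 12.** *For every $\varepsilon>0$ and every sufficiently large fixed $k$, the following hold.*

1. *2-CSR can be decided by a randomized machine with one-sided error and expected time $2^{O(n)}$ that uses at most $(\lambda_k+\varepsilon)n$ cells for large $n$.*
2. *Every deterministic machine deciding CR with $k$ colors uses more than $(\lambda_k-\varepsilon)n$ cells on infinitely many instances.*

*Proof.* For the first statement, apply Theorem 2 and keep the current string on the main tape, starting with $z_s$. Repeatedly flip a random bit, and undo the flip if $R$ fails. Accept on reaching $z_t$.

This is a random walk on a regular graph, with loops, of degree $O(N)$ and with at most $2^N$ vertices. If $z_t$ is reachable, the expected number of steps to reach it is $O(N4^N)$ [1]. After every step, toss $3N$ coins and reject if all show heads. This needs only a logarithmic counter, and a yes-instance is rejected with probability $O(N2^{-N})$.

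For the second statement, we diagonalize as in the space hierarchy theorem. Let $M_w$ be the deterministic machine encoded by $w$, where padding gives every machine arbitrarily long codes. Put $S=|w|$.

Consider the configurations of $M_w$ on input $w$ whose main tape fits into $S$ cells and whose other data fit into $\lceil\sqrt S\rceil$ bits. Extend the computation so that, after rejecting, it erases the main tape cell by cell and ends in a fixed final configuration. Joining each configuration to its successor gives a slotted graph. Its $O(\sqrt S)$ slots hold the main tape, and its header holds the other data. The initial and final configurations are connected exactly when $M_w$ rejects $w$ within the two bounds.

Lemma 1 and Theorem 8 turn this into an instance of CR with $n=(1+o(1))S/\mu_k$. Suppose that some machine decides CR with at most $(\lambda_k-\varepsilon)n$ cells on all but finitely many instances. Let $M$, on input $w$, run that machine on this instance, recomputing the input bits on the auxiliary tape.

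Then $M$ always halts, and it accepts $w$ exactly when $M_w$ rejects $w$ within the bounds. Since $\mu_k>\lambda_k-\varepsilon$, the machine $M$ itself respects both bounds on long inputs. On a long code of itself, it therefore accepts if and only if it rejects, a contradiction. ∎

We finally consider the time needed for the decision problem. Let $\sigma$ be the infimum of all $a\ge0$ with the following property: for every logarithmic-space predicate $R$ and every $\delta\in(0,1)$, the instances of $R$-reconfiguration with $|w|\le N^{2-\delta}$ can be decided in deterministic time $O^*(2^{aN})$. Breadth-first search gives $\sigma\le1$.

Similarly, let $\tau^{\mathrm{CR}}_k$ be the infimum of all $a\ge0$ such that, for every $\delta\in(0,1)$, CR with $k$ colors and at most $n^{2-\delta}$ edges can be decided in deterministic time $O^*(2^{an})$. Define $\tau^{\mathrm{CSR}}_k$ in the same way for 2-CSR.

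**Theorem 13.** *As $k\to\infty$, both $\tau^{\mathrm{CR}}_k$ and $\tau^{\mathrm{CSR}}_k$ equal $\sigma\log(k/e)+o(1)$.*

*Proof.* In both reductions, $N=\Theta(n)$. For large inputs, Theorem 2 maps an instance with at most $n^{2-\delta}$ edges to one with $|w|\le N^{2-\delta/2}$. Theorem 8 maps an instance with $|w|\le N^{2-\delta}$ to one with $n=(1+o(1))N/\mu_k$ vertices and at most $n^{2-\delta/2}$ edges. Hence, for every $\varepsilon>0$ and all large $k$,
$$\sigma\mu_k\le\tau^{\mathrm{CR}}_k\le\tau^{\mathrm{CSR}}_k\le\sigma(\lambda_k+\varepsilon).\qquad∎$$

**Corollary 14.** *Let $\varepsilon,\delta\in(0,1)$, and let $k$ be fixed and sufficiently large. For large $n$, every instance of 2-CSR with domain size $k$ and at most $n^{2-\delta}$ edges can be transformed in logarithmic space into an equivalent instance of CR with $\lceil(1+\varepsilon)k\rceil$ colors and at most $n$ vertices.*

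*Proof.* Put $k'=\lceil(1+\varepsilon)k\rceil$ and $\eta=\frac13\log(1+\varepsilon)$. For large $k$, we have $\mu_{k'}\ge\lambda_k+2\eta$. Apply Theorem 2 with $\eta$, and then Theorem 8 with $k'$ colors. The number of vertices is at most $(\lambda_k+\eta)n/\mu_{k'}+o(n)\le n$. ∎

### 5.1 Discussions

Theorem 13 identifies the assumption that a lower bound for the decision problem needs. For graphs with at most $n^{2-\delta}$ edges, the base $k/e$ is asymptotically optimal if and only if $\sigma=1$, and the exponent is $\Omega(\log k)$ if and only if $\sigma>0$.

Both conditions concern general computation. By the construction in Theorem 12, a deterministic machine that uses $S=c|w|$ cells, for a constant $c\ge1$, can be simulated in time $O^*(2^{aS})$ for every $a>\sigma$. Thus any constant-factor improvement of the base $k/e$ for recoloring, valid for all large $k$, would beat the enumeration of configurations for every linear-space machine.

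If $\sigma=0$, then $\mathrm{DSPACE}(O(n))\subseteq\mathrm{DTIME}(2^n)$. Padding and the time hierarchy theorem would then give $\mathrm{L}\ne\mathrm{P}$.

## 6 Conclusion

For large fixed domains, we showed that reconfiguration with binary constraints holds $\log(k/e)+o(1)$ bits per variable, and that coloring attains this amount. This determines the asymptotic base of the largest distance and of the time needed to output a sequence. For graphs with at most $n^{2-\delta}$ edges, it also determines the time exponent of the decision problem up to the single constant $\sigma$.

Several questions remain open. We do not know the exact base for any particular $k\ge4$, or the analogous constant for constraints of larger arity. Our space upper bound is randomized, whereas the lower bound is deterministic. Finally, the restriction on the number of edges in Theorem 13 and Corollary 14 arises because the controller stores $w$ in edges among $o(n)$ vertices, and we do not know whether it can be removed.

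## Appendix A. Proof of Lemma 1

A string $z$ consists of a candidate vertex $y$, a *journal*, and two mode bits. We append a parity bit to each field of $y$ and to the journal.

The journal specifies two slots. These slots and the header, with their parity bits, form the *active* fields. The journal also holds two versions of the contents of the active fields. Substituting them into $y$ gives two strings $y_1$ and $y_2$. The total length is at most $N'+6\ell+O(L)$.

The predicate $R$ requires the following.

- In mode $10$, all fields of $y$ have even parity, and $y$ is a vertex of $\Gamma_w$.
- In mode $01$, the journal and all inactive fields have even parity, and $y_1y_2$ is an edge of $\Gamma_w$.
- In mode $11$, both conditions above hold, and $y\in\{y_1,y_2\}$.

Mode $00$ is forbidden. We represent a vertex in mode $10$ with an all-zero journal.

To traverse an edge, write it in the journal, pass through mode $11$ to mode $01$, and rewrite the active fields. Then pass through mode $11$ to mode $10$, and erase the journal.

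Conversely, project a string to $y$ in modes $10$ and $11$, and to $y_1$ in mode $01$. Consider a flip that keeps the mode. By parity, it can affect only the journal in mode $10$, only an active field in mode $01$, and nothing in mode $11$. It therefore preserves the projection. A flip of a mode bit changes the projection along at most one edge. ∎

## Appendix B. Proof of Lemma 6

Choose $\pi$ and $\pi'$ independently. The cells of the vertices are then uniform and 4-wise independent. Fix an arrangement of the cell indices and an index $i$. Since $k$ is fixed, there are only constantly many such choices. It thus suffices to prove (2) with probability $1-o(1)$, uniformly in the solution and its certificate.

Each random variable below has variance $O(n)$. By Chebyshev's inequality, it lies within $n^{2/3}$ of its mean with probability $1-O(n^{-1/3})$. In particular, we may assume that $|U_i|=n/L+o(n)$.

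**Type A.** Let $Z$ count the vertices of $U_i$ on which $K$ has no label. Its mean is at most $(n/L)(1-\gamma q/b)$. By (1), the sum in (2) is
$$Z\log k\le\frac nL\log(\gamma k)+o(n)\le\frac nL\beta_i+o(n).$$

**Type B.** Let $Z$ count the exempt labels on $U_i$, together with the labels on $U_i$ that are charged to a label on a vertex outside $C_i$. Every candidate is counted, so
$$\sum_{v\in U_i}|\mathsf{Cand}(v,C_i)|\le Z .$$
A charge involves two distinct vertices. Hence
$$\mathbb E Z\le\frac{kn}{L}\Bigl(4\gamma+1-\frac iL\Bigr).$$

The variable $Z$ is a sum of indicators that each depend on at most two vertices, and each vertex occurs in at most $k+k^2$ of them. Indicators on disjoint vertex sets are pairwise independent, so the variance is indeed $O(n)$. By concavity, the sum in (2) is at most
$$|U_i|\log\frac{Z}{|U_i|}\le\frac nL\beta_i+o(n).$$

In both cases, (2) holds for large $n$. ∎

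## Appendix C. Proof of Lemma 10

Put $\Lambda=|w|+N$.

### C.1 Clauses

We reserve $\alpha$ and $\alpha'$ for the following *forbidding path* [4]. To forbid that $u$ has color $a$ while $v$ has color $a'$, join them by a path whose three inner vertices have the lists $\{a,\alpha\}$, $\{\alpha,\alpha'\}$ and $\{\alpha',a'\}$. The inner colorings are
$$(\alpha,\alpha',a'),\quad(a,\alpha',a'),\quad(a,\alpha,a'),\quad(a,\alpha,\alpha'),$$
and consecutive ones differ on one vertex. Color $a$ on $u$ forces the first, and color $a'$ on $v$ forces the last. If neither occurs, all four are available. Thus exactly the specified pair is forbidden, and any change of an endpoint between allowed pairs can be prepared by recoloring inner vertices.

A Boolean variable is a vertex with a list of two unreserved colors. A clause with at most three literals is a vertex with one color per literal. Forbidding paths permit a color only when its literal is true.

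An assignment extends to these gadgets exactly when it satisfies all clauses, and all extensions of one assignment are reconfigurable to each other. If two satisfying assignments differ in one variable, every clause has a literal that is true in both. We can select these literals and then perform the flip. We may therefore impose clauses directly, at a cost of $O(1)$ vertices each.

### C.2 Records and layers

A *record* is an ordered pair of states that is either a link, with its test, or a *loop* consisting of two equal states. A loop at an open state for $P$ *opens* $P$. No other record opens a page.

A state has $\tilde O(\sqrt\Lambda)$ bits. Records are recognized by a circuit of size $\tilde O(\sqrt\Lambda)$, constructible in logarithmic space. It only has to compare strings, select a bit of a request, and perform one step of the checker. We add a gate $o_P$ for each page, which tells whether the record opens $P$, and the $O(\sqrt\Lambda)$ selector gates described in Section C.3.

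Let $\Psi$ be the usual 3-CNF formula stating that all gates are correct and that the input is a record. It has size $\tilde O(\sqrt\Lambda)$.

We use two *layers* $i\in\{0,1\}$. For each variable $x$ of $\Psi$, layer $i$ has two Boolean variables $x^{i,0}$ and $x^{i,1}$, called *rails*. The rail $x^{i,\beta}$ is on when $x$ has value $\beta$ in that layer. There are also two *flags* $a_0,a_1$ and a variable $\mathsf{side}$. We regard each lock as a Boolean variable, and impose the following clauses.

1. $a_0\vee a_1$.
2. $\neg x^{i,0}\vee\neg x^{i,1}$ and $\neg a_i\vee x^{i,0}\vee x^{i,1}$, for all $x$ and $i$.
3. For each $i$, every clause of $\Psi$, with each literal $x$ replaced by $\neg x^{i,0}$ and each literal $\neg x$ by $\neg x^{i,1}$.
4. $(P\text{ is locked})\vee\neg o_P^{i,0}$, for all $P$ and $i$.
5. $(\mathsf{side}\ne j)\vee\neg x^{0,\beta}\vee\neg x^{1,1-\beta}$, for $j,\beta\in\{0,1\}$ and each bit $x$ of the state in position $j$ of a record.

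A layer whose flag is on holds a record. By the second group of clauses, this record cannot change while the flag stays on. All pages that it does not open are locked. If both flags are on, the two records share the state in position $\mathsf{side}$.

A layer is *blank* if all its rails are off. Rails occur positively only in clauses that also contain the negated flag of their layer. Hence a layer whose flag is off can always be blanked. It can then be filled, rail by rail, with any record that satisfies the clauses.

### C.3 Tests

We make the following construction separately for each layer. A selector gate is true only in the situations specified.

**Bits of $w$.** Arrange $w$ in an array with $O(\sqrt\Lambda)$ rows and columns. A test that entry $(r,r')$ equals $\beta$ makes two gates $u_r$ and $v_{r',\beta}$ true. Give their 1-rails the lists $\{1,2\}$ and $\{1,3\}$, respectively, where color $1$ means "on." Join these two rails by an edge exactly when the entry differs from $\beta$.

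**Memory bits.** For each clique $Q$, each $1\le j\le h$ and each $\beta\in\{0,1\}$, add a *port* with the list $\{1,\dots,m,\rho,\rho'\}$. Join it to the vertices of $Q$ whose number has $j$th digit different from $\beta$. If $Q$ is colored by a permutation, then color $c$ on this port is compatible with $Q$ exactly when the memory bit $(Q,c,j)$ equals $\beta$. One port thus serves $m$ tests, and the two layers use $4h$ ports per clique.

Arrange the ports of the layer in an array with $O(\sqrt N)$ rows and columns. For each row $r$, add a gate $u'_r$. Its 1-rail has the list $\{\rho,0\}$ and is adjacent to all ports of that row. For each column $r'$ and each $d\in\{1,\dots,m,\rho'\}$, add a gate $v'_{r',d}$. Its 1-rail has the list $\{d,0\}$ and is adjacent to all ports of that column. In both cases, color $0$ means "off."

A test of color $c$ at the port in position $(r,r')$ makes $u'_r$ and all $v'_{r',d}$ with $d\ne c$ true. This forces the tested port to have color $c$. The other ports of row $r$ can have color $\rho'$, and all remaining ports can have color $\rho$.

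Consequently, a layer can hold a record only if its test is true. The numbers of added vertices and edges are as claimed.

### C.4 Correctness

In the initial coloring, layer $0$ holds the loop at $\mathsf{home}$, and only its flag is on. Layer $1$ is blank, $\mathsf{side}=0$, all pages are locked, and all ports have color $\rho$. The memory encodes $z_s$. The target coloring is defined in the same way with $z_t$.

Suppose that a successful run exists. We can pass from a record to another one that shares a state in the same position, provided that its test is true and all pages are locked. We do this as follows.

1. Set $\mathsf{side}$ to the shared position, and color the ports of the blank layer as required by the new test.
2. Fill the blank layer with the new record, and turn on its flag.
3. Turn off the old flag, blank the old layer, and return its ports to $\rho$.

A link from a state $p$ to a state $p'$ is followed through the records $(p,p)$, $(p,p')$ and $(p',p')$. At a loop that opens $P$, all ports have color $\rho$. We can therefore unlock $P$, write the permutations that the run has when it leaves this state, and lock $P$ again. At the end, we copy the last loop into layer $0$ if necessary, and reset $\mathsf{side}$ and the clause gadgets.

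Conversely, take a reconfiguration sequence. Follow a layer whose flag is on, starting with layer $0$. Switch to the other layer just before the followed flag is turned off. At that moment both flags are on, so the two records share a state.

Between two switches, the followed record is fixed. If it is a link, all pages are locked, the memory is constant, and its test is true. If it is a loop, only a page that it opens can change. The shared states and the memory colorings at the switches, with $\mathsf{home}$ at both ends, therefore form a successful run. Every link of this run is preceded by its own switch, and every switch recolors a flag. ∎
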